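\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the variance formula for linear statistics in the one-dimensional jellium model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short rigorous proof of the formula of Flack, Majumdar and Schehr for the linear statistics $s=N^{-1}\sum_i f(x_i)$ of the harmonically confined jellium model with coupling $\alpha>0$: the fluctuations of $s$ are asymptotically Gaussian, and $N^3\Var(s)\to\frac1{4\alpha}\int_{-2\alpha}^{2\alpha}[f'(x)]^2dx$. When $f'$ is Lipschitz, it is enough to order the particles and complete a square. One integration by parts and the Brascamp--Lieb inequality extend the result to every $f$ that has a square integrable derivative near $[-2\alpha,2\alpha]$ and is square integrable against some Gaussian weight. We also treat strictly confining $C^3$ potentials whose limiting density is positive on a single closed interval. Finally, for the harmonic trap and continuous $f$, we recover the large deviation function in the range where the tilted potential remains quadratically confining.
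\end{abstract}

\section{Introduction}

A sum of $N$ independent, identically distributed variables of finite variance fluctuates on the scale $\sqrt N$. Long-range repulsion between the variables suppresses these fluctuations. For the log-gas of random matrix eigenvalues, a smooth linear statistic $\sum_i f(x_i)$ has Gaussian fluctuations of order one \cite{Joh,BLS}, and the same holds for the planar Coulomb gas \cite{LS}. In the Coulomb gas on a line, known as the jellium model, the fluctuations are smaller still.

In this model the positions $x_1,\dots,x_N\in\R$ have joint density proportional to $e^{-E}$, where
\begin{equation}\label{E}
E=\frac{N^2}{2}\sum_{i=1}^N x_i^2-\alpha N\sum_{i\ne j}|x_i-x_j|\;,\qquad \alpha>0\;.
\end{equation}
Averages are written $\langle\cdots\rangle$. For large $N$ the particles fill the interval $I=[-2\alpha,2\alpha]$ uniformly. Given a real function $f$, we set
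\begin{equation}\label{defs}
s=\frac1N\sum_{i=1}^N f(x_i)\;,\qquad
\bar s=\frac1{4\alpha}\int_I f(x)\,dx\;,\qquad
b=\frac1{4\alpha}\int_I[f'(x)]^2\,dx\;.
\end{equation}

Flack, Majumdar and Schehr \cite{FMS} discovered that $s$ has Gaussian fluctuations with $\Var(s)\approx b/N^3$. They derived this from the saddle point of a functional integral, and again from the limiting density in a perturbed potential. Beenakker \cite{Bee} recovered the formula by linear response, in an argument that Forrester \cite[Section 2.3]{For} presents in a few lines. Higher cumulants were computed in \cite{DLMS,LDS,BLDS}.

These are physical derivations. They replace the gas by a continuous fluid and differentiate the large $N$ limit with respect to the perturbation. This step needs a proof, because the fluid describes the free energy at order $N^3$, while the Gaussian fluctuations are decided at order one. On the rigorous side, transfer operators give crystalline order \cite{Kunz} and a central limit theorem in an inhomogeneous background \cite{Duc}. We are not aware of an earlier complete proof of the variance formula. Our purpose is to give an elementary one.

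\begin{theorem}\label{main}
Let $f$ be measurable, and assume that
\begin{itemize}
\item[(a)] $f$ is absolutely continuous, with $f'\in L^2$, on some open interval $J\supset I$;
\item[(b)] $\int f(x)^2e^{-\gamma x^2}dx<\infty$ for some $\gamma>0$.
\end{itemize}
Then, as $N\to\infty$,
\begin{equation}\label{result}
N^3\,\Var(s)\to b\;,\qquad N^{3/2}\big(s-\langle s\rangle\big)\to\mathcal N(0,b)\quad\text{in law.}
\end{equation}
If also $f'$ has bounded variation on $J$, then $\langle s\rangle=\bar s+O(N^{-2})$, so both statements remain true with $s$ centred at $\bar s$.
\end{theorem}

Condition (a) is the finiteness of $b$, asked on a slightly larger interval. Condition (b) is necessary for $\Var(s)$ to be finite, as one sees by integrating over one particle with the others fixed. An inverse temperature $\beta\ne1$ is absorbed by rescaling $x$ and $\alpha$ by $\sqrt\beta$, and divides the limiting variance by $\beta$.

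The idea is as follows. The ordered positions are independent Gaussians restricted to a convex set. Perturbing the potential by $\mu f$ almost translates these Gaussians, and a dilation by $1+O(\mu)$ absorbs the error, both in the weight and in the set. The price is a Jacobian $e^{O(N\mu)}$, which tends to one on the relevant scale $\mu\sim N^{-3/2}$. No equilibrium problem has to be solved, and no loop equation, rigidity estimate or transfer operator is needed.

Several ingredients are borrowed. The Gaussian form of the ordered gas is classical \cite{Bax,Kunz,BL75}; see also \cite{Dhar,CGJ}. Treating a generating function as a ratio of partition functions follows Johansson \cite{Joh}, and our substitution is an affine version of the changes of variables in \cite{BLS,LS}. Convexity inequalities on the ordered sector go back to Brascamp and Lieb \cite{BL75}; see \cite{Pei} for a recent use. Extending a central limit theorem by a variance bound is a standard device \cite{Shch}, and our density bound is close in spirit to those of Thoma \cite{Thoma}. What we add is the two-sided bound of Lemma~\ref{square} and the short proof of Lemma~\ref{density}.

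Section~\ref{sec:square} contains the whole proof of \eqref{result} when $f'$ is Lipschitz, and Section~\ref{sec:valid} completes the proof of Theorem~\ref{main}. Sections~\ref{sec:V} and~\ref{sec:ld} are not needed for that theorem. They treat the two complements given in \cite{FMS}, non-harmonic potentials and large deviations, under the assumptions stated there. Section~\ref{sec:end} concludes.

\section{The computation of the variance by completing the square}\label{sec:square}

\subsection{The ordered gas: general set up}

Since $E$ and $s$ are symmetric, we may assume $x_1<\dots<x_N$. Then $\sum_{i\ne j}|x_i-x_j|=2\sum_i(2i-N-1)x_i$, so that
\begin{equation}\label{ordered}
E=\frac{N^2}2\sum_{i=1}^N(x_i-a_i)^2+\text{const}\;,\qquad a_i=\frac{2\alpha}N(2i-N-1)\;.
\end{equation}
The sites $a_i$ are the midpoints of the $N$ cells of length $\ell=4\alpha/N$ that make up $I$. The displacements $u_i=x_i-a_i$ therefore have density $e^{-N^2|u|^2/2}/Y$ on the set
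\[
K=\{u\in\R^N:\ u_i-u_{i+1}<\ell\ \text{ for all } i<N\}\;,\qquad Y=\int_Ke^{-N^2|u|^2/2}\,du\;.
\]
We will never need the value of $Y$. The discrete versions of $\bar s$ and $b$ are
\[
s_N=\frac1N\sum_{i=1}^Nf(a_i)\;,\qquad b_N=\frac1N\sum_{i=1}^Nf'(a_i)^2\;.
\]

\subsection{A two-sided bound on the generating function}

\begin{lemma}\label{square}
Suppose that $|f'(x)-f'(y)|\le M|x-y|$ on $\R$, and that $\epsilon=M|\mu|<1$. Then, for every $N$,
\begin{equation}\label{sandwich}
\frac1{(1+\epsilon)^N}\exp\Big(\frac{\mu^2N^3b_N}{2(1+\epsilon)}\Big)
\le\Big\langle e^{-\mu N^3(s-s_N)}\Big\rangle\le
\frac1{(1-\epsilon)^N}\exp\Big(\frac{\mu^2N^3b_N}{2(1-\epsilon)}\Big)\;.
\end{equation}
\end{lemma}

\begin{proof}
The average equals $Y^{-1}\int_Ke^{-N^2\sum_iq_i}\,du$, where $q_i=\frac12u_i^2+\mu[f(a_i+u_i)-f(a_i)]$. For $\kappa=1\pm\epsilon$ we substitute
\[
v_i=\kappa u_i+\mu f'(a_i)\;,\qquad du=\kappa^{-N}dv\;.
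\]
Since $a_{i+1}-a_i=\ell$, we have
\begin{equation}\label{gaps}
\big|(v_i-v_{i+1})-\kappa(u_i-u_{i+1})\big|\le\epsilon\ell\;.
\end{equation}

Take $\kappa=1+\epsilon$. By Taylor's formula,
\begin{equation}\label{taylor}
q_i\le\frac\kappa2u_i^2+\mu f'(a_i)u_i=\frac{v_i^2-\mu^2f'(a_i)^2}{2\kappa}\le\frac{v_i^2}2-\frac{\mu^2f'(a_i)^2}{2\kappa}\;.
\end{equation}
By \eqref{gaps}, $v\in K$ implies $u\in K$. We restrict the integral to $v\in K$, where $e^{-N^2|v|^2/2}$ integrates to $Y$. This gives the lower bound.

Take $\kappa=1-\epsilon$. Both inequalities in \eqref{taylor} are reversed, and by \eqref{gaps}, $u\in K$ implies $v\in K$. Enlarging the domain to $v\in K$ gives the upper bound.
\end{proof}

\subsection{Extraction of the variance in the large $N$ limit}\label{sec:extract}

Keep $f'$ Lipschitz. The midpoint rule gives $s_N=\bar s+O(N^{-2})$ and $b_N=b+O(N^{-1})$. Fix $t\in\R$ and put $\mu=-tN^{-3/2}$ in \eqref{sandwich}. Then $N\epsilon=O(N^{-1/2})$, and hence
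\begin{equation}\label{mgf}
\ln\Big\langle e^{\,tN^{3/2}(s-\bar s)}\Big\rangle=\frac{b\,t^2}2+O(N^{-1/2})\;.
\end{equation}
Convergence of moment generating functions for all real $t$ implies convergence in law \cite{Cur}. It also implies convergence of all moments, by uniform integrability. Thus $N^{3/2}(s-\bar s)$ tends in law to $\mathcal N(0,b)$, its mean tends to $0$ and its variance tends to $b$. This proves \eqref{result} for such $f$.

For example, $f(x)=x^2$ gives $b=16\alpha^2/3$. For $f(x)=x$ we have $M=0$ and the two sides of \eqref{sandwich} coincide: the centre of mass is exactly Gaussian, with variance $N^{-3}$.

\section{Validity of the formula for general $f$}\label{sec:valid}

To reach every $f$ allowed by Theorem~\ref{main}, we approximate it by smooth functions. The error is controlled by the average density $\rho_N(y)=\langle N^{-1}\sum_i\delta(y-x_i)\rangle$. We write $s[g]$ for the statistic built from a function $g$.

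\subsection{A bound on the average density}

Return to unordered labels, so that $\rho_N$ is the density of $x_1$. Fix $x_2,\dots,x_N$, and let $w$ be the conditional density of $x_1$. Put $a(x)=a_k$ when exactly $k-1$ of the fixed particles lie to the left of $x$. The function $a(x)$ is nondecreasing, with values in $I$. By \eqref{E}, $w$ is continuous and piecewise smooth, with
\begin{equation}\label{force}
w'(x)=N^2\big(a(x)-x\big)\,w(x)\;.
\end{equation}
By symmetry, the random variable $a(x_1)$ is uniform on $\{a_1,\dots,a_N\}$.

\begin{lemma}\label{density}
Let $C_\alpha=2/(1-e^{-4\alpha})$. For all $N$ and $y$ we have $\rho_N(y)\le C_\alpha$. For $|y|\ge2\alpha$ we have $\rho_N(y)\le C_\alpha e^{-N^2(|y|-2\alpha)^2/2}$.
\end{lemma}

\begin{proof}
Suppose that $a(y)\ge y$, so that $a(x)\ge y$ for all $x\ge y$. Integrate the derivative of $e^{-N(x-y)}w(x)$ over $x>y$, and use \eqref{force} and $1+z\le e^z$:
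\begin{equation}\label{ibp}
w(y)=N\int_y^\infty\big[1+N(x-a(x))\big]e^{-N(x-y)}w(x)\,dx\le N\int_\R e^{-N|a(x)-y|}\,w(x)\,dx\;.
\end{equation}
If $a(y)<y$, the mirror computation over $x<y$ gives the same bound. Averaging over the fixed particles, we get $\rho_N(y)\le\sum_ke^{-N|a_k-y|}\le C_\alpha$.

For $x\ge2\alpha$, \eqref{force} gives $w'/w\le-N^2(x-2\alpha)$. Hence $w(y)\le w(2\alpha)e^{-N^2(y-2\alpha)^2/2}$ for $y\ge2\alpha$, and we average again. The left tail is symmetric.
\end{proof}

\subsection{Proof of the formula under conditions (a) and (b)}\label{sec:approx}

Let $0\le\chi\le1$ be smooth, compactly supported in $J$, and equal to $1$ near $I$. By the Cauchy--Schwarz inequality, Lemma~\ref{density} and (b),
\begin{equation}\label{cutoff}
\big\langle s[(1-\chi)f]^2\big\rangle\le\int(1-\chi)^2f^2\rho_N\,dx=O(e^{-cN^2})
\end{equation}
for some $c>0$. We may therefore replace $f$ by $\chi f$. From now on $f$ is absolutely continuous and compactly supported, with $f'\in L^2(\R)$.

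We use the following case of the Brascamp--Lieb inequality \cite[Theorem 4.1]{BL76}. If a probability density on $\R^N$ is proportional to $e^{-H}$, with $H\in C^2$ and $\mathrm{Hess}\,H\ge m\,\mathrm{Id}>0$, then $\Var(F)\le m^{-1}\langle|\nabla F|^2\rangle$ for every bounded $C^1$ function $F$. It applies to the ordered gas with $m=N^2$: add the convex penalty $n\sum_i(x_i-x_{i+1})_+^3$ to the quadratic function \eqref{ordered} and let $n\to\infty$. For $g\in C_c^\infty$ this gives
\begin{equation}\label{poincare}
N^3\,\Var(s[g])\le\int g'^2\rho_N\,dx\le C_\alpha\|g'\|_{L^2}^2\;.
\end{equation}
By mollification, the bound extends to all compactly supported, absolutely continuous $g$ with $g'\in L^2$.

Put $X_N[g]=N^{3/2}(s[g]-\langle s[g]\rangle)$, which is linear in $g$. Choose $g\in C_c^\infty$ with $\|f'-g'\|_{L^2}\le\delta$. Then \eqref{poincare} gives
\[
\big\langle(X_N[f]-X_N[g])^2\big\rangle\le C_\alpha\delta^2\qquad\text{for all }N\;.
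\]
So the standard deviations of $X_N[f]$ and $X_N[g]$ differ by $O(\delta)$, uniformly in $N$, and so do their characteristic functions at any fixed point. The values of $\sqrt b$ for $f$ and $g$ also differ by $O(\delta)$. Section~\ref{sec:extract} applies to $g$. Letting $N\to\infty$ and then $\delta\to0$ proves \eqref{result}.

\subsection{The mean, and the special cases $f(x)=x^3$ and $f(x)=|x|$}

Suppose that $f'$ has bounded variation. After the cutoff, $f(x)=\int(x-y)_+\,df'(y)$, where $df'$ is a finite signed measure. It is therefore enough to prove $\langle s\rangle=\bar s+O(N^{-2})$ for the ramp $R(x)=(x-y)_+$, uniformly in $y$. By convexity,
\[
(x-a(x))\,\mathbf 1_{a(x)>y}\ \le\ R(x)-R(a(x))\ \le\ (x-a(x))\,\mathbf 1_{x>y}\;.
\]
Each indicator is that of an interval $(\tau,\infty)$, possibly with $\tau=\pm\infty$. By \eqref{force}, $\int_\tau^\infty(x-a(x))w(x)\,dx=w(\tau)/N^2$. Integrating against $w$ and averaging, we obtain
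\[
0\le\langle s[R]\rangle-\frac1N\sum_kR(a_k)\le\frac{\rho_N(y)}{N^2}\le\frac{C_\alpha}{N^2}\;.
\]
The midpoint rule is exact for $R$ on all cells but one, so the sum differs from $\frac1{4\alpha}\int_IR$ by at most $\ell/N$. This completes the proof of Theorem~\ref{main}.\qed

\medskip
The two functions that needed a separate discussion in \cite{FMS} satisfy all the hypotheses of the theorem. It gives $b=144\alpha^4/5$ for $f(x)=x^3$, and $b=1$ for $f(x)=|x|$.

\medskip\noindent\emph{Remark.} Under (a) and (b) alone, one cannot always centre at $\bar s$. Integration by parts in \eqref{force} gives $\langle(x_1-a(x_1))^2\rangle\le N^{-2}$, since $a(x)$ is nondecreasing. For $\alpha\ge2$, the function $\cos(2\pi(x-a_1)/\ell)$ thus has $\langle s\rangle\ge1-\pi^2/(8\alpha^2)>1/2$ and $\bar s=0$. Its norm in $H^1(e^{-x^2}dx)$ is $O(N)$. By the uniform boundedness principle, $N^{3/2}(\langle s\rangle-\bar s)$ is unbounded for some fixed $f$ in that space.

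\section{General confining potentials}\label{sec:V}

We now replace $x_i^2/2$ in \eqref{E} by $V(x_i)$, with $V\in C^1(\R)$. We assume that there are $L_1<L_2$ with $V'(L_1)=-2\alpha$ and $V'(L_2)=2\alpha$, and that $V$ is $C^3$ with $V''>0$ near $[L_1,L_2]$. Let $\zeta=0$ on $[L_1,L_2]$. Outside this interval, let $\zeta(x)$ be the height of $V(x)$ above the tangent to $V$ at the nearer endpoint. By strict confinement we mean that $\zeta>0$ outside $[L_1,L_2]$ and $\liminf_{|x|\to\infty}\zeta(x)/|x|>0$.

These assumptions make precise the single-interval setting of \cite{FMS}. They exclude a limiting density $V''/(4\alpha)$ that vanishes somewhere on $[L_1,L_2]$.

\begin{theorem}\label{genV}
Let $V$ be as above and strictly confining. Suppose that $f$ satisfies (a) on an open interval containing $[L_1,L_2]$, and that $\int f^2e^{-\gamma\zeta}dx<\infty$ for some $\gamma>0$. Then \eqref{result} holds with $b=\frac1{4\alpha}\int_{L_1}^{L_2}[f'(x)]^2dx$.
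\end{theorem}

\begin{proof}
In the first two steps we assume that $V\in C^3(\R)$, with $1/M\le V''\le M$ and $|V'''|\le M$.

\medskip\noindent\emph{Smooth $f$.} Let $f\in C_c^\infty$ and $U=V+\mu f$, with $\mu$ small. Let $m_\mu(a)$ be the minimum of $U(x)-ax$, attained at $z_\mu(a)$. Let $D_{\mu,i}(u)$ be the excess of $U(x)-a_ix$ over its minimum at the point $x=z_\mu(a_i)+u$. The ordered energy is $N^2\sum_i[V(x_i)-a_ix_i]$, so
\[
\big\langle e^{-\mu N^3s}\big\rangle=e^{-N^2\sum_i[m_\mu(a_i)-m_0(a_i)]}\,\frac{Y_\mu}{Y_0}\;,\qquad
Y_\mu=\int_{K_\mu}e^{-N^2\sum_iD_{\mu,i}(u_i)}\,du\;,
\]
where $K_\mu$ is defined by $u_i-u_{i+1}<z_\mu(a_{i+1})-z_\mu(a_i)$ for all $i<N$.

Since $z_\mu-z_0=O(\mu)$, the ratio $U''(z_\mu(a)+u)/V''(z_0(a)+u)$ lies in $[1/\kappa,\kappa]$ for all $a$ and $u$, with $\kappa=1+O(|\mu|)$. Integrating twice in $u$ and using convexity, we get
\[
D_{\mu,i}(v/\kappa)\le\kappa D_{0,i}(v/\kappa)\le D_{0,i}(v)\;.
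\]
Also $\partial_az_\mu=1/U''(z_\mu)\ge\kappa^{-1}\partial_az_0$, so $K_0/\kappa\subset K_\mu$. The substitution $u=v/\kappa$ gives $Y_\mu\ge\kappa^{-N}Y_0$. Exchanging the roles of $U$ and $V$ gives $Y_0\ge\kappa^{-N}Y_\mu$.

Next, $\partial_\mu m_\mu=f(z_\mu)$ and $\partial_\mu^2m_\mu=-f'(z_\mu)^2/U''(z_\mu)$. Put $s_N=N^{-1}\sum_if(z_0(a_i))$ and $\mu=-tN^{-3/2}$. Taylor's formula in $\mu$ yields
\[
\ln\Big\langle e^{\,tN^{3/2}(s-s_N)}\Big\rangle=\frac{t^2}{2N}\sum_i\frac{f'(z_0(a_i))^2}{V''(z_0(a_i))}+O(N^{-1/2})\ \longrightarrow\ \frac{b\,t^2}2\;,
\]
by the change of variable $a=V'(x)$ in the limiting integral. We conclude as in Section~\ref{sec:extract}.

\medskip\noindent\emph{Compactly supported $f$ with $f'\in L^2$.} Equation \eqref{force} becomes $w'=N^2(a(x)-V'(x))w$. In the proof of Lemma~\ref{density}, we choose the direction of integration by comparing $a(y)$ with $V'(y)$. Write $r=N|x-y|$ and $B=N|a(x)-V'(y)|$. The bracket in \eqref{ibp} is now at most $1+Mr-B\le Me^{r-B/M}$. Hence
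\[
\rho_N(y)\le M\sum_ke^{-N|a_k-V'(y)|/M}\;,
\]
which is bounded uniformly in $N$ and $y$. The approximation argument of Section~\ref{sec:approx} now applies, with $m=N^2/M$.

\medskip\noindent\emph{General $V$ and $f$.} Since $a(x)\le2\alpha$, the equation for $w$ shows that $\rho_Ne^{N^2\zeta}$ is nonincreasing on $[L_2,\infty)$. Moreover $\int\rho_N=1$, and $N^2\zeta=O(1)$ on $[L_2,L_2+1/N]$. Therefore $\rho_N(x)\le CNe^{-N^2\zeta(x)}$ for $x\ge L_2+1/N$, and similarly on the left. For any open interval $J'\supset[L_1,L_2]$, it follows that
\[
\int_{\R\setminus J'}(1+f^2)\rho_N\,dx=O(e^{-cN^2})\qquad\text{for some }c>0\;.
\]
As in \eqref{cutoff}, we may thus cut off $f$, which makes $s$ bounded. If $J'$ is small enough, $V$ agrees on $J'$ with a potential of the type treated in the first two steps. The two gases have the same law when conditioned to lie in $J'$, and for each of them this event fails with probability $O(Ne^{-cN^2})$. So \eqref{result} passes from one gas to the other.
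\end{proof}

\section{The large deviation function}\label{sec:ld}

We return to the harmonic trap and let $f$ be continuous. Call $\mu$ \emph{confining} if there are $c,C>0$ such that $x^2/2+\mu'f(x)\ge cx^2-C$ for all $x$ and all $\mu'$ near $\mu$. For such $\mu$ and $a\in I$, let $z_\mu(a)$ minimise
\[
Q(x,a)=\tfrac12(x-a)^2+\mu f(x)\;,
\]
and let $\phi_\mu(a)$ be the minimum. The minimisers are bounded, locally uniformly in $\mu$.

If $z$ and $z'$ are minimisers for $a$ and $a'$, then $Q(z,a)+Q(z',a')\le Q(z',a)+Q(z,a')$, that is, $(z-z')(a-a')\ge0$. So the minimisers are automatically ordered. In particular $z_\mu(a)$ is unique for all but countably many $a$.

\begin{theorem}\label{ld}
Let $f$ be continuous and $\mu$ confining, and put
\begin{equation}\label{Psi}
\sigma=\frac1{4\alpha}\int_If(z_\mu(a))\,da\;,\qquad\Psi(\sigma)=\frac1{8\alpha}\int_I\big(z_\mu(a)-a\big)^2da\;.
\end{equation}
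Then, for every $\delta>0$,
\[
\limsup_{N\to\infty}\Big|N^{-3}\ln\mathrm{Prob}\big(|s-\sigma|<\delta\big)+\Psi(\sigma)\Big|\le|\mu|\,\delta\;.
\]
\end{theorem}

\begin{proof}
By \eqref{ordered}, $\langle e^{-\mu N^3s}\rangle=Z_\mu/Z_0$, where $Z_\mu$ is the integral of $e^{-N^2\sum_iQ(x_i,a_i)}$ over ordered configurations. Dropping the ordering and using $N^2Q\ge(N^2-1)\phi_\mu+Q$, we get $Z_\mu\le C^Ne^{-N^2\sum_i\phi_\mu(a_i)}$.

For a lower bound, keep only $x_i=z_\mu(a_i)+u_i$ with $0<u_1<\dots<u_N<1/N$. These configurations are ordered and have volume $N^{-N}/N!$. On them $Q(x_i,a_i)\le\phi_\mu(a_i)+o(1)$, by uniform continuity. The same bounds hold for $Z_0$, with $\phi_0=0$. Hence
\[
-N^{-3}\ln\big\langle e^{-\mu N^3s}\big\rangle\to\Lambda(\mu)=\frac1{4\alpha}\int_I\phi_\mu(a)\,da\;.
\]

The rest is the usual tilting argument \cite[Section 2.3]{DZ}. The function $\phi_\mu(a)$ is locally Lipschitz in $\mu$, uniformly in $a$, with derivative $f(z_\mu(a))$ whenever the minimiser is unique. So $\Lambda'(\mu)=\sigma$. By Chernoff's bound, $s\to\sigma$ in probability under the law tilted by $e^{-\mu N^3s}$. Undoing the tilt on the event $|s-\sigma|<\delta$ gives the rate $\Lambda(\mu)-\mu\sigma=\Psi(\sigma)$, up to $|\mu|\delta+o(1)$.
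\end{proof}

If $f\in C^2$ and $1+\mu f''>0$, then $z_\mu$ is the inverse of $x\mapsto x+\mu f'(x)$. It carries the uniform law on $I$ to the density $\rho_\mu^*=(1+\mu f'')/(4\alpha)$, on the interval whose edges solve $L+\mu f'(L)=\pm2\alpha$. This is the saddle-point density of \cite{FMS}, and their rate function takes the form $\Psi=\frac{\mu^2}2\int f'^2\rho_\mu^*\,dx$. Their three explicit examples follow directly from \eqref{Psi}.
\begin{itemize}
\item For $f(x)=x$ we have $z_\mu(a)=a-\mu$, and $\Psi(\sigma)=\sigma^2/2$ for all $\sigma$.
\item For $f(x)=x^2$ and $\mu>-1/2$ we have $z_\mu(a)=a/(1+2\mu)$, and $\Psi(\sigma)=\frac12(\sqrt\sigma-2\alpha/\sqrt3)^2$ for $\sigma>0$.
\item For $f(x)=|x|$ we have $z_\mu(a)=\mathrm{sgn}(a)(|a|-\mu)_+$, which produces a gap for $\mu<0$ and an atom for $\mu>0$. We find $\Psi(\sigma)=\frac12(\sigma-\alpha)^2$ for $\sigma\ge\alpha$, and $\Psi(\sigma)=\frac23\alpha^2-2\alpha\sigma+\frac43\sqrt\alpha\,\sigma^{3/2}$ for $0\le\sigma\le\alpha$. The third derivative jumps at $\sigma=\alpha$.
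\end{itemize}
For $f(x)=x^3$ no $\mu$ is confining, and Theorem~\ref{ld} makes no claim.

\section{Conclusion}\label{sec:end}

For $f$ with a Lipschitz derivative, the variance formula and the Gaussian law follow from one affine substitution in the ordered partition function. The density bound of Lemma~\ref{density} and the Brascamp--Lieb inequality then extend them to all $f$ satisfying (a) and (b). By polarisation, any two such functions obey
\[
N^3\,\mathrm{Cov}(s[f],s[g])\to\frac1{4\alpha}\int_If'(x)g'(x)\,dx\;.
\]
This is the covariance asked for in \cite{FMS} and predicted in \cite{Bee}.

We have not treated potentials whose limiting density has gaps or zeros. Heuristically, the formula itself can change there. For $V(x)=x^4$ and odd $N$, the central particle should fluctuate on the scale $N^{-1/2}$, enough to contribute to $\Var(s)$ at order $N^{-3}$ by itself. It would be interesting to determine the limit law in such cases.

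\end{document}
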